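\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bq}{\boldsymbol q}
\newcommand{\bu}{\boldsymbol u}
\allowdisplaybreaks

\begin{document}

\title{The order of contact attempts and inference for inequality measures under nonignorable nonresponse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In Alho's callback model, permuting the intercepts of the contact attempts changes neither the response rate nor the income distribution of the respondents. We show that it changes what can be learned about inequality. Under the logistic link with known intercept differences, data collected with the weakest call first can be converted exactly into data collected in any other order. We then let the link be an unknown continuous, strictly increasing distribution function, assuming that the response index is linear in log income and that log income has a positive density on the real line. The income distribution is identified as soon as one call is at least as strong as the call before it, so two calls suffice. Identification fails if two logistic calls are made with the stronger first, response falls with income, and income has all moments. The identified set for the mean is then unbounded, and that for the Gini index contains every number above the true index and below the response rate. For two calls made with the weaker first, we construct estimators of quantiles, the Theil index and the Gini index that do not use the link. They are asymptotically normal and efficient under smoothness and tail conditions, given the direction of selection and a range for one shift parameter.
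\end{abstract}

\section{Introduction}

Let $F$ be the cumulative distribution function (CDF) of a positive variable $Y$, such as household income. Inequality is reported through functionals $\theta(F)$, notably quantiles, the Theil index and the Gini index. When the decision to answer a survey depends on $Y$, the nonresponse is \emph{nonignorable}, and the reported incomes alone do not determine these functionals. Callback data, which record the attempt at which each household answered, can supply the missing information.

Suppose that at most $m\ge2$ calls are made. Write $D=j$ for a response at call $j$, and $D=m+1$ for no response, in which case $Y$ is not observed. The model of Alho (1990) for $\pi_j(y)=\Pr(D=j\mid Y=y,D\ge j)$ is
\begin{equation}\label{Alho}
\pi_j(y)=G\{\alpha_j+\bbeta^\top\bq(y)\},\qquad j=1,\ldots,m,
\end{equation}
where $\bq$ is known and $G$ is the logistic CDF. We call $\alpha_j$ the \emph{strength} of call $j$.

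Estimation under \eqref{Alho} was developed further by Qin and Follmann (2014), Kim and Im (2014) and Guan et al.\ (2018). Wang et al.\ (2026a) obtained full-likelihood inference for inequality measures, and Wang et al.\ (2026b) treated two samples. Miao et al.\ (2021) proved that two calls identify $F$ when $\bbeta^\top\bq(y)$ is replaced by an arbitrary function. All of these results keep the logistic link. Other uses of repeated contacts obtain $F$ or its mean from a normal selection model, or give bounds (Behaghel et al., 2015; Chen et al., 2018; Harris et al., 2026).

Our question comes from a symmetry of \eqref{Alho}. The probability of ever responding, $1-\prod_j\{1-\pi_j(y)\}$, is invariant under permutations of the strengths. Suppose that each kind of contact, say a letter or a paid visit, keeps its strength wherever it is placed. Then the order of the calls affects neither the response rate nor the complete-case bias, two standard criteria in the design of contact strategies (Groves and Heeringa, 2006; Wagner, 2013). In Wang et al.\ (2026a) the strengths happen to increase, both in the simulations, where they are $(-1.5,0.5)$, and in the fitted Consumer Expenditure Survey model, where they are $(-2.278,-1.647,-0.313)$. Both use $\bq(y)=\log y$. \emph{Does the order of the calls matter for what the survey reveals about inequality?}

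We have not found this question in the literature. The answer is that the order affects precision, and that it can decide whether the logistic assumption is needed at all. Our contributions are the following.

\begin{itemize}
\item[(a)] Under \eqref{Alho} with known differences between the strengths, the increasing order is at least as informative as every other order, at every sample size. With unknown strengths, it minimizes the efficiency bound at $\bbeta=\mathbf 0$.

\item[(b)] Let $\bq(y)=\log y$, let $\log Y$ have a positive density on $\mathbb R$, and let $G$ be an unknown continuous, strictly increasing CDF. Then every order other than the strictly decreasing one identifies $F$, by an explicit series. We know of no earlier result identifying $F$ from two calls with an unknown link.

\item[(c)] In the setting of (b), suppose that the data come from two logistic calls of decreasing strength, that response falls with income, and that $Y$ has all moments. Then the mean and the quantiles are not identified. We give a sharp lower bound on $F(y)$, an upper bound that is sharp under an explicit condition, and ranges of compatible Theil and Gini indices.

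\item[(d)] For two calls of increasing strength, with response falling in income, we estimate inequality measures by a recursion on histogram counts. Under the smoothness, tail and parameter-range conditions of Appendix~\ref{cond}, the estimators are $N^{1/2}$-consistent and efficient in the model with unknown link.
\end{itemize}

Several ingredients have precedents. The comparison in (a) is in the sense of Blackwell (1953), and its exchange step resembles the reordering of exponential phases in Cumani (1982). Iteration along an orbit is used for identification with discrete instruments by Torgovitsky (2015) and D'Haultf{\oe}uille and F\'evrier (2015). Miao et al.\ (2021) also recover a difference of intercepts from the nonresponse rate through a monotone equation.

Section~\ref{order} contains (a)--(c), and Section~\ref{est} contains (d). Section~\ref{example} applies the results to the designs of Wang et al.\ (2026a), and Section~\ref{remarks} discusses what remains open. The proofs are in Appendix~\ref{proofs}.

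\section{Information and identification under different call orders}\label{order}

Throughout, the data are $N$ independent copies of $(D,\,YI(D\le m))$. We write $P_j=\Pr(D=j)$ and $\eta=\Pr(D\le m)$.

\subsection{Comparison of orders under the logistic link}

\begin{theorem}\label{Thm_order}
Assume model \eqref{Alho} with $\alpha_1\le\cdots\le\alpha_m$. For every permutation $\sigma$ there is an $m\times m$ stochastic matrix $Q$, depending only on $\sigma$ and the differences $\alpha_j-\alpha_1$, with the following property. If each respondent's label $D=j$ is independently replaced by $k$ with probability $Q_{jk}$, the resulting data have exactly the law of a sample with strengths $(\alpha_{\sigma(1)},\ldots,\alpha_{\sigma(m)})$.
\end{theorem}

Hence, if the differences are known, any estimator, test or confidence interval available under another order can be reproduced in distribution under the increasing order. The next result measures the gain at the ignorable point, with all parameters unknown.

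\begin{proposition}\label{Prop_bound}
Consider model \eqref{Alho} with $F$, the strengths and $\bbeta$ unknown. Suppose that the true $\bbeta$ is zero, that $\bq(Y)$ has a finite nonsingular covariance matrix, and that $\theta(F)$ has a square-integrable complete-data influence function $\xi$. Let $\xi_q$ be the linear projection of $\xi$ on $\bq(Y)-\E\bq(Y)$, and let $A=\sum_j\pi_j$. The efficiency bound for $\theta(F)$ is
\begin{equation}\label{bound}
\frac{\Var(\xi)}{\eta}+\frac{(1-\eta)^2A^2}{\eta^2J}\Var(\xi_q),
\qquad
J=\sum_{j=1}^m\pi_j\prod_{i\le j}(1-\pi_i)-\frac{1-\eta}{\eta}A^2 .
\end{equation}
Only $J$ depends on the order. It is largest for increasing strengths and smallest for decreasing strengths.
\end{proposition}

The second term in \eqref{bound} is the cost of not knowing that the nonresponse is ignorable. For $m=2$ we have $J=\pi_1(1-\pi_1)\pi_2^3/\eta$, so reversing an increasing pair multiplies this cost by $e^{\alpha_2-\alpha_1}\pi_2/\pi_1$.

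\subsection{Identification with an unknown link}

From now on we put $X=\log Y$ and regard $\pi_j$ as a function of $x$. The model is
\begin{equation}\label{free}
\pi_j(x)=G(\alpha_j+\beta x),\qquad j=1,\ldots,m,
\end{equation}
where $G$ is an unknown continuous, strictly increasing CDF on $\mathbb R$, the real numbers $\alpha_j$ and $\beta$ are unknown, and $X$ has an unknown positive density $f$ on $\mathbb R$. The \emph{identified set} $\mathcal F$ consists of the income distributions of all parameter values in this model that give the true law of the observed data. These competing values may have any order of strengths and any sign of $\beta$.

Let $f_j=f\pi_j\prod_{i<j}(1-\pi_i)$ be the subdensity of $X$ among respondents at call $j$. It is determined by the law of the observed data. Fix $j<m$, suppose that $\beta<0$, and define
\[
r=f_{j+1}/f_j,\qquad W=1/\pi_j,\qquad \delta=(\alpha_{j+1}-\alpha_j)/|\beta| .
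\]
Since $\pi_{j+1}(x)=\pi_j(x-\delta)$ and $r=(1-\pi_j)\pi_{j+1}/\pi_j$, the inverse response probability solves a linear equation with an observable coefficient:
\begin{equation}\label{key}
W(x)=1+r(x)W(x-\delta).
\end{equation}
This suggests the series
\begin{equation}\label{series}
W_t(x)=\sum_{k\ge0}\prod_{l=0}^{k-1}r(x-lt)=1+r(x)+r(x)r(x-t)+\cdots .
\end{equation}

\begin{theorem}\label{Thm_id}
Assume model \eqref{free}, and suppose that $\alpha_j\le\alpha_{j+1}$ for some $j<m$. Then $\mathcal F=\{F\}$. If $\beta<0$, then
\[
f=f_1+\cdots+f_{j-1}+f_jW_\delta ,
\]
and $\delta$ is determined by the fact that $\int f_jW_t-\Pr(D\ge j)$ has the sign of $\delta-t$ for every $t>0$.
\end{theorem}

No differentiability or moment condition is required. For $\beta>0$ the same formula applies to $-X$. When $j=1$ and $\delta=0$, the series is geometric and gives $f=f_1^2/(f_1-f_2)$, the two-catch removal formula (Seber and Le Cren, 1967).

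The role of the order is visible in \eqref{key}. If $\delta>0$, iteration moves toward low incomes, where response is nearly certain, and the remainder vanishes. If $\delta<0$, it moves toward high incomes, where $W$ is unbounded and the remainder can survive.

\subsection{Bounds when the strongest call comes first}

For $m=2$, define
\[
L(y)=\int_{-\infty}^{\log y}\frac{f_1^2}{f_1-f_2},
\qquad
U(y)=\int_{-\infty}^{\log y}\Big(f_1+\frac{1-P_1}{P_2}f_2\Big),
\qquad \ell=L(\infty).
\]
The function $L$ comes from the removal formula, while $U$ assigns to the nonrespondents the distribution of the second-call respondents.

\begin{theorem}\label{Thm_bounds}
Let $m=2$. Suppose that \eqref{free} holds with $G$ logistic, $\beta<0$ and $\alpha_1>\alpha_2$, and that $\E Y^k<\infty$ for all $k>0$. Then $f_1>f_2$, $\eta<\ell<1$, and the following statements hold for the identified set $\mathcal F$ of model \eqref{free}.
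\begin{itemize}
\item[(i)] For every $y>0$,
\[
(L(y),F(y)]\subset\{\tilde F(y):\tilde F\in\mathcal F\}\subset(L(y),U(y)).
\]
The second inclusion is an equality if
\begin{equation}\label{sharp}
P_2/(1-P_1)<1-e^{\alpha_2-\alpha_1}.
\end{equation}
\item[(ii)] The mean, and each quantile of level at least $\ell$, is unbounded over $\mathcal F$.
\item[(iii)] Every number $z$ with $\theta_{\rm Gini}(F)\le z<\ell$ is the Gini index of a member of $\mathcal F$. Every $z$ with $\theta_{\rm Theil}(F)\le z<-\log(1-\ell)$ is the Theil index of a member of $\mathcal F$.
\end{itemize}
\end{theorem}

By (i), no quantile is identified. All the values in the theorem are attained along one explicit one-parameter family of links, which passes through the logistic link. Further calls of decreasing strength need not restore identification.

\begin{proposition}\label{Prop_many}
Let $m\ge2$. Suppose that \eqref{free} holds with $G$ logistic, $\beta<0$, and strengths forming a strictly decreasing arithmetic progression. Then $\mathcal F\ne\{F\}$.
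\end{proposition}

\section{Estimation of inequality measures with an unknown link}\label{est}

In this section $m=2$, $\beta<0$ and $\alpha_1<\alpha_2$. We take $j=1$ in \eqref{key}, and we assume that $\delta$ lies inside a known interval $[t_0,t_1]\subset(0,\infty)$.

\subsection{A recursive estimator}

The estimator $\hat F$ is a sample version of \eqref{series}.
\begin{itemize}
\item[1.] Let $b=N^{-1/3}$ and $B_i=[ib-b/2,ib+b/2)$ for $i\in\mathbb Z$. Let $n_{ji}$ be the number of households with $D=j$ and $X\in B_i$. Put $\hat r_i=n_{2i}/(n_{1i}+1)$, where the added one is the device of Chapman (1951).
\item[2.] For each integer $K$ with $Kb\in[t_0,t_1]$, compute
\[
\hat W_i=1+\hat r_i\hat W_{i-K}
\]
from left to right, starting with $\hat W_i=1$ below the data. Let $\hat F_K$ put mass $1/N$ on each first-call respondent and mass $\hat W_{i-K}/N$ on each second-call respondent in $B_i$.
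\item[3.] Let $\hat K$ be the first $K$ for which $\hat F_K$ has total mass at least one and $\hat F_{K+1}$ has total mass less than one. Let $\hat F$ be the convex combination of these two measures that has mass one. If there is no such $K$, use the complete-case distribution.
\end{itemize}

We estimate $\theta=\theta(F)$ by $\hat\theta=\theta(\hat F)$ for the three classes of measures studied by Wang et al.\ (2026a). They are listed below with their complete-data influence functions $\xi$, up to additive constants.
\begin{itemize}
\item[(M1)] The quantile of level $\tau\in(0,1)$, with $\xi=-\theta I(y\le\theta)/f(\log\theta)$.
\item[(M2)] The measures $h(\int\bu\,dF)$, where $h$ is differentiable at the true value and each component of $\bu$ is $y^a(\log y)^k$ for a real $a\ge0$ and an integer $k\ge0$. Here $\xi=\nabla h^\top\bu(y)$. The Theil index is an example.
\item[(M3)] The Gini index $\psi(F)/\mu(F)-1$, where $\mu$ is the mean and $\psi(F)=\int_0^\infty\{1-F(y)^2\}\,dy$. Here $\xi=\{2\E\max(y,Y)-(1+\theta)y\}/\mu$.
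\end{itemize}

\subsection{Asymptotic properties}

For a function $u$ of $x=\log y$, define
\begin{align}
\phi_u(x)&=\frac1{f_1(x)}\sum_{k\ge1}(uf_2)(x+k\delta)\prod_{l=1}^{k-1}r(x+l\delta),\label{phi}\\
d(u)&=\int\{u(x)+\phi_u(x)\}f_2(x)W'(x-\delta)\,dx.\label{d}
\end{align}
Both are linear in $u$. Under the conditions below they are finite for the functions we use, and $d(1)>0$.

\begin{theorem}\label{Thm_clt}
Assume model \eqref{free} with $m=2$, $\beta<0$ and $\alpha_1<\alpha_2$, together with Conditions C1--C3 in Appendix~\ref{cond}. For each measure in (M1)--(M3), put $v=\xi-d(\xi)/d(1)$. As $N\to\infty$,
\[
N^{1/2}(\hat\theta-\theta)\overset{d}{\to}\mathcal N(0,\sigma^2),
\]
where
\[
\sigma^2=\Var(\xi)+\E\left\{\frac{1-\pi_1}{\pi_1}\,\phi_v^2
+\frac{(1-\pi_1)(1-\pi_2)}{\pi_2}\,(v+\phi_v)^2\right\}<\infty .
\]
Moreover, $\sigma^2$ is the semiparametric efficiency bound for $\theta$ in model \eqref{free}.
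\end{theorem}

The three terms are the complete-data variance and the contributions of the two calls. The response probabilities tend to zero at high incomes, and no lower bound on them is assumed. When $\sigma^2>0$, an asymptotically valid confidence interval is obtained by splitting the sample into a fixed number of equal groups and applying Student's interval to the group estimates.

\section{An example}\label{example}

The simulations of Wang et al.\ (2026a) use the logistic link, $\beta=-0.5$, strengths $(-1.5,0.5)$ and three gamma distributions. Conditions C1 and C2 hold, and $\delta=4$. By Theorems~\ref{Thm_id} and~\ref{Thm_clt}, the inequality measures in these designs can be estimated at rate $N^{-1/2}$ without knowledge of the link.

Now exchange the two calls. The response rate and the respondents' income distribution are unchanged, but Theorem~\ref{Thm_bounds} applies. Table~\ref{tab} shows some consequences. Its upper values are conservative, since we replaced $\ell$ by $\eta$ and rounded down. The exchange multiplies $P_2$ by $e^{-2}$, which gives $P_2<0.07$ and $1-P_1>0.26$ in each design. Thus \eqref{sharp} holds and both bounds on $F(y)$ are sharp.

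\begin{table}[ht]
\centering
\caption{The designs of Wang et al.\ (2026a) with the calls exchanged. When the link is unknown, every value from the true index to the upper value is compatible with the law of the data. The true indices and $\eta$ are taken from that paper.}
\label{tab}
\begin{tabular}{lccccc}
\toprule
&&\multicolumn{2}{c}{Gini index}&\multicolumn{2}{c}{Theil index}\\
$F$&$\eta$&true&upper&true&upper\\
\midrule
Exp$(1)$&0.739&0.500&0.73&0.423&1.34\\
$\chi^2(1.5)$&0.709&0.556&0.70&0.535&1.23\\
Gam$(0.8,0.25)$&0.619&0.544&0.61&0.508&0.96\\
\bottomrule
\end{tabular}
\end{table}

The exchange is also costly for an analyst who trusts the logistic link. With the same strengths and $\beta=0$, it multiplies the second term of \eqref{bound} by about 25.

\section{Concluding remarks}\label{remarks}

Two protocols with the same response rate and the same complete-case bias can differ greatly in what they reveal. When the link is unknown, a weak call followed by a strong one determines the income distribution, while the reverse order can leave its mean unbounded. Reading this as design advice requires that a contact keep its strength when it is moved. Theorems~\ref{Thm_id}--\ref{Thm_clt} do not require this, since they concern the strengths as they actually occur.

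Some questions remain. Under the logistic link with unknown strengths, we have compared efficiency bounds only at $\bbeta=\mathbf 0$. The results for an unknown link use a known index and a support extending to zero income. They do not cover three or more strictly decreasing strengths with unequal steps. The conditions of Theorem~\ref{Thm_clt} exclude the probit link, lognormal lower tails and Pareto upper tails, although Theorem~\ref{Thm_id} covers all three. Finally, we have not studied the finite-sample behavior of $\hat F$.

\appendix
\section{Regularity conditions}\label{cond}

The following conditions are used only in Theorem~\ref{Thm_clt}.
\begin{itemize}
\item[C1.] $G$ is twice continuously differentiable, $G'>0$, and $G'/G$ and $G''/G$ are bounded.
\item[C2.] $\E Y^k$ and $\E|\log Y|^k$ are finite for all $k>0$. The density $f$ of $\log Y$ is continuously differentiable, and $-C(1+e^x)^C\le f'(x)/f(x)\le C$ for some constant $C$ and all $x$.
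\item[C3.] $0<t_0<\delta<t_1<\infty$.
\end{itemize}
Condition C1 holds for the logistic, complementary log-log and Cauchy links. Condition C2 holds for all gamma and Weibull distributions of $Y$.

\section{Proofs}\label{proofs}

\subsection{Proofs of Theorem~\ref{Thm_order} and Proposition~\ref{Prop_bound}}

\begin{proof}[Proof of Theorem~\ref{Thm_order}]
Consider any order in which $\alpha_j\le\alpha_{j+1}$. For the logistic link,
\[
(1-\pi_{j+1})\pi_j=e^{\alpha_j-\alpha_{j+1}}(1-\pi_j)\pi_{j+1}.
\]
Exchanging these calls therefore multiplies $\Pr(D=j+1\mid Y)$ by the constant $e^{\alpha_j-\alpha_{j+1}}\le1$. It leaves unchanged $\Pr(D\in\{j,j+1\}\mid Y)$ and the conditional probabilities of all other labels. The same effect is obtained by changing the label $j+1$ to $j$ with probability $1-e^{\alpha_j-\alpha_{j+1}}$. Every order can be reached from the increasing order by such exchanges, as one sees by reversing a bubble sort. Take $Q$ to be the product of the corresponding matrices.
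\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_bound}]
We may center $\bq$ and $\xi$. At $\bbeta=\mathbf 0$, the variables $D$ and $Y$ are independent. Put $Z=I(D\le m)$, $A_j=\sum_{i\le\min(j,m)}\pi_i$ and $\bar A=\E(A_D\mid Z=1)$. The sum
\[
\sum_{j=1}^m\{I(D=j)-\pi_jI(D\ge j)\}=Z(1-A_D)-(1-Z)A
\]
has centered, uncorrelated terms, so its variance is $\sum_j\pi_j\prod_{i\le j}(1-\pi_i)$. It follows that $1-\bar A=(1-\eta)A/\eta$ and $J=\E\{Z(A_D-\bar A)^2\}>0$.

The scores for $F$ are $Zs(Y)$ with $\E s(Y)=0$. The scores for the strengths are centered functions of $D$, and the score for $\bbeta$ is $Z(1-A_D)\bq(Y)$. The function
\[
Z\xi/\eta+(1-\bar A)J^{-1}Z(A_D-\bar A)\xi_q
\]
lies in their closed linear span. It has covariance $\E(\xi s)$ with $Zs(Y)$ and is orthogonal to the other scores. Hence it is the efficient influence function, and its variance is \eqref{bound}. Exchanging calls $j$ and $j+1$ decreases $J$ by $\pi_j\pi_{j+1}(\pi_{j+1}-\pi_j)\prod_{i<j}(1-\pi_i)$, which proves the last assertion.
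\end{proof}

\subsection{Proof of Theorem~\ref{Thm_id}}

Mark an observationally equivalent parameter value by tildes. The continuous function $r=(1-\pi_j)\pi_{j+1}/\pi_j$ is the same for both values. It is a positive constant if the slope is zero. Otherwise it tends to zero in the direction in which the index tends to $+\infty$. Thus $\beta=0$ forces $\tilde\beta=0$, and then both $F$ and $\tilde F$ equal the respondents' distribution.

By reflection, it remains to treat $\beta<0$. Then $r(x)\to0$ as $x\to-\infty$, while $r(x)\ge1-\pi_j(x)\to1$ as $x\to\infty$. Hence $\tilde\beta<0$. Both $W$ and $\tilde W$ are strictly increasing, and they satisfy \eqref{key} with shifts $\delta\ge0$ and $\tilde\delta\in\mathbb R$. By \eqref{key},
\begin{equation}\label{tel}
\prod_{l=0}^{k-1}r(x-l\delta)=\frac{W(x)}{W(x-k\delta)}\prod_{l=0}^{k-1}\{1-\pi_j(x-l\delta)\}
\le W(x)\{1-\pi_j(x)\}^k\to0 .
\end{equation}
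Let $\Delta=\tilde W-W$ if $\tilde\delta\ge\delta$, and $\Delta=W-\tilde W$ otherwise. In both cases, monotonicity of $\tilde W$ gives
\[
\Delta(x)\le r(x)\Delta(x-\delta).
\]
Since $|\Delta(x-k\delta)|\le W(x)+\tilde W(x)$, iteration and \eqref{tel} show that $\Delta\le0$. But $\int f_jW=\Pr(D\ge j)=\int f_j\tilde W$, so $\Delta=0$. As $f=f_1+\cdots+f_{j-1}+f_jW$, we obtain $\tilde F=F$.

Iterating \eqref{key} and using \eqref{tel} also gives $W=W_\delta$. For $t>0$ the series \eqref{series} converges, because $r(-\infty)=0$. Write \eqref{key} as
\[
W(x)=1+r(x)W(x-t)-r(x)\{W(x-t)-W(x-\delta)\}
\]
and iterate to get
\[
W_t(x)-W(x)=\sum_{k\ge0}\{W(x-kt-t)-W(x-kt-\delta)\}\prod_{l=0}^{k}r(x-lt).
\]
Every term has the sign of $\delta-t$. Integration against $f_j$, where the value $+\infty$ is allowed, completes the proof. \qed

\subsection{Proofs of Theorem~\ref{Thm_bounds} and Proposition~\ref{Prop_many}}

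Put $\kappa=e^{\alpha_1-\alpha_2}>1$ and $a=e^{\alpha_1+\beta x}$. Then $r=f_2/f_1=1/(\kappa+a)<1$. Inside integrals, functions of $a$ are read as functions of $x$.

\begin{proof}[Proof of Theorem~\ref{Thm_bounds}]
\emph{Step 1: the bounds.} Consider an equivalent parameter value. Since $r$ is nonconstant and has a positive limit as $x\to\infty$, we have $\tilde\beta<0$. Also $\tilde\alpha_1>\tilde\alpha_2$. Otherwise Theorem~\ref{Thm_id}, applied to that value, would give $\tilde F=F$ and hence $\tilde\pi_j=\pi_j$, contradicting $\pi_2<\pi_1$.

It follows that $r<1-\tilde\pi_1$, so $\tilde f=f_1/\tilde\pi_1>f_1/(1-r)$. This proves $\tilde F>L$ and $\ell<1$. Moreover, $\ell>\int f_1(1+r)=\eta$. Next, $\tilde f=f_1+f_2/\tilde\pi_2$. The function $1/\tilde\pi_2$ is strictly increasing and has average $(1-P_1)/P_2$ under $f_2/P_2$. Its average over any lower half-line is smaller, so $\tilde F<U$.

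\emph{Step 2: a family of equivalent models.} For $s>0$ put $c=\kappa^{-1/s}\in(0,1)$ and
\[
V_s(a)=\sum_{k\ge0}\prod_{l=0}^{k-1}\frac1{\kappa+c^la},
\qquad
H_s(a)=a^{-s}\prod_{l\ge0}\frac1{1+c^la/\kappa}.
\]
Since $c^{-s}=\kappa$, these functions satisfy
\begin{equation}\label{VH}
V_s(a)=1+\frac{V_s(ca)}{\kappa+a},\qquad H_s(a)=\frac{H_s(ca)}{\kappa+a},\qquad
1<V_s\le1+\frac{\kappa r}{\kappa-1}.
\end{equation}
Call $s$ \emph{admissible} if $\int f_1V_s<1$. For such $s$, define
\[
\lambda_s=\frac{1-\int f_1V_s}{\int f_1H_s},\qquad w_s=V_s+\lambda_sH_s .
\]
The denominator is finite by the moment assumption. As $a$ runs from $0$ to $\infty$, $w_s$ decreases continuously and strictly from $\infty$ to $1$. Thus $G_s(z)=1/w_s(e^z)$ is a link allowed in \eqref{free}.

Take this link, the slope $\beta$, the strengths $(\alpha_1,\alpha_1+\log c)$ and the probability density $f_1w_s$. The first-call subdensity is then $f_1$. By \eqref{VH}, the second-call subdensity is $f_1\{w_s(a)-1\}/w_s(ca)=f_2$. The corresponding income distribution $F_s$ therefore belongs to $\mathcal F$.

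The function $1+1/a$ solves the first equation in \eqref{VH} with $c=1/\kappa$. Iterating that equation gives $1+1/a=V_1+H_1$. Hence $s=1$ is admissible, $\lambda_1=1$ and $F_1=F$. Since $V_s$ decreases in $s$, every $s\ge1$ is admissible. Under \eqref{sharp}, the last inequality in \eqref{VH} makes every $s>0$ admissible.

For $s\le s_1$ we have $H_s\le1+a^{-s_1}$, and the $k$th term of $V_s$ is at most $\kappa^{-k}$. By dominated convergence, $F_s(y)$ and the mean, Gini index and Theil index of $F_s$ are continuous in $s$.

\emph{Step 3: the two limits.} As $s\to\infty$, we have $c\to1$ and $V_s\to1/(1-r)$ boundedly. The function $H_s$ equals $y^{s|\beta|}$ times a positive increasing function of $y$. So, for every $M>0$,
\[
\frac{\int_{y\le M}f_1H_s}{\int f_1H_s}\le\frac{2^{-s|\beta|}P_1}{\int_{y>2M}f_1}\to0 .
\]
Thus $F_s(y)\to L(y)$. As $s\to0$, we have $c\to0$, $V_s\to1+\kappa r/(\kappa-1)$ and $H_s\to\kappa r$. Under \eqref{sharp}, $f_1w_s$ therefore converges in $L^1$ to a probability density of the form $f_1+\text{const}\cdot f_2$. Thus $F_s(y)\to U(y)$. Continuity in $s$ now proves (i). Since $L(y)<\ell<1$ for every finite $y$, the first limit also proves (ii).

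Fix $\tau<\ell$. As $s\to\infty$, the $\tau$-quantile of $F_s$ stays bounded while the mean diverges. So the income share $p_s$ of the poorest fraction $\tau$ tends to zero. By convexity of the Lorenz curve and by Jensen's inequality, respectively,
\[
\theta_{\rm Gini}(F_s)\ge\tau-p_s,\qquad
\theta_{\rm Theil}(F_s)\ge p_s\log\frac{p_s}{\tau}+(1-p_s)\log\frac{1-p_s}{1-\tau}.
\]
Let $s\to\infty$ and then $\tau\uparrow\ell$. The intermediate value theorem gives (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_many}]
Keep $H_1$ as above, and note that $\int f_1H_1\le\int f_1/a<1$. Choose a nonconstant smooth function $p$ of period $\log\kappa$, and subtract a constant so that $\int f_1p(\log a)H_1=0$. Let $\Pi(a)=aH_1(a)$ and
\[
w(a)=1+\{1+\epsilon p(\log a)\Pi(a)\}/a .
\]
We have $0<\Pi<1$ and $|a\Pi'|\le1$, the latter because $\sum z_l\le\prod(1+z_l)$ for $z_l\ge0$. For small $\epsilon\ne0$, the function $w$ therefore decreases strictly from $\infty$ to $1$. By \eqref{VH}, it satisfies $w(a)=1+w(a/\kappa)/(\kappa+a)$.

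Use the link $1/w(e^z)$, the true strengths and slope, and the probability density $f_1w\ne f$. This reproduces $f_1$ and every ratio $f_{j+1}/f_j=1/(\kappa+\kappa^{1-j}a)$, and hence the law of the observed data.
\end{proof}

\subsection{Two lemmas for Theorem~\ref{Thm_clt}}

Let $\omega(x)=1+|x|+e^x$, and fix $p\ge1$ as large as needed. Let $\cU$ be the class of functions that are continuously differentiable except at one point at most and satisfy $|u|,|u'|\le\omega^p$. We write $C$ for a constant and $\cE$ for a function of the form $C\omega^C$. Both may change from line to line, but they do not depend on $N$, on $t\in[t_0,t_1]$ or on $u\in\cU$.

By C2, $f(x+s)\le e^{Cs}f(x)$ for $s\ge0$. Hence $f(x)\le C\int_{x-1}^xf$, and the moment conditions imply that
\begin{equation}\label{tail}
\cE f^{\epsilon}\le C\omega^{-2}\quad\text{for every $\cE$ and every $\epsilon>0$},
\end{equation}
with $C$ depending on $\cE$ and $\epsilon$. By C1, the first two derivatives of $\log\pi_j$ are bounded. Consequently $r$, $r'$ and $r''$ are bounded, and $W$, $W'$, $|f_1'|/f_1$ and $|f_2'|/f$ are at most $\cE$. Recall that $r(-\infty)=0$.

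\begin{lemma}\label{chain}
Let $R\ge0$ be a bounded function with $R(-\infty)=0$.
\begin{itemize}
\item[(i)] For each $\epsilon\in(0,1)$ there is an $\cE$ such that $\prod_{l\in S}R(x-lt)\le\epsilon^k\cE(x)$ whenever $S\subset\{0,\ldots,k-1\}$ has at least $k-2$ elements.
\item[(ii)] $\sum_{k\ge1}|uf_2|(x+kt)\prod_{l=1}^{k-1}R(x+lt)\le Cf(x)^{9/10}$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $x_0$ with $R\le\epsilon$ on $(-\infty,x_0]$. At most $n=1+(x-x_0)_+/t_0$ of the arguments exceed $x_0$. The product is therefore at most $\epsilon^{k-2}(C/\epsilon)^n$, which proves (i).

Applying (i) at the point $x+kt$ bounds the $k$th term in (ii) by $\epsilon^k(\cE f)(x+kt)$. By \eqref{tail}, this is at most $C\epsilon^kf(x+kt)^{9/10}$. Now $f(x+kt)\le e^{C_0kt_1}f(x)$, where $C_0$ is the constant in C2. Take $\epsilon<e^{-C_0t_1}$ and sum.
\end{proof}

Define
\[
T_t(u)=\int u(x)\{f_1(x)+f_2(x)W_t(x-t)\}\,dx=\int uf_1W_t ,
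\]
so that $T_\delta(u)=\E u(X)$. By Lemma~\ref{chain}(i), the series \eqref{series} can be differentiated twice in $(x,t)$, and $W_t$ and these derivatives are bounded by $\cE$. Differentiating $W_t(x)=1+r(x)W_t(x-t)$ and iterating gives
\[
\partial_tW_t(x)\big|_{t=\delta}=-\sum_{k\ge0}W'(x-k\delta-\delta)\prod_{l=0}^kr(x-l\delta).
\]
Multiply by $uf_1$, integrate, and shift the variable by $k\delta$ in the $k$th term. The result is $-d(u)$, so
\begin{equation}\label{taylor}
T_t(u)=\E u(X)-d(u)(t-\delta)+O\{(t-\delta)^2\}\quad\text{uniformly over }\cU .
\end{equation}
Lemma~\ref{chain}(ii) gives $|\phi_u|\le\cE f^{-1/10}$. By \eqref{tail}, $d(u)$ is bounded on $\cU$ and $\sigma^2<\infty$.

Let $I_j=I(D=j)$, $M_1=I_1-\pi_1(X)$ and $M_2=I_2-(1-I_1)\pi_2(X)$. For functions $u$ and $\phi$ of $X$, put
\begin{equation}\label{Psi}
\Psi(u,\phi)=I_1\{u-(W-1)\phi\}+I_2\frac{u+\phi}{\pi_2}
=u-\frac{\phi}{\pi_1}M_1+\frac{u+\phi}{\pi_2}M_2 .
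\end{equation}
The first form shows that $\Psi$ is observable and vanishes for nonrespondents. The three terms of the second form are orthogonal. Write $\Psi_u=\Psi(u,\phi_u)$, let $\mathbb P_N$ denote the sample sum divided by $N$, and let $\hat T_K(u)=\int u(\log y)\,d\hat F_K(y)$.

\begin{lemma}\label{linear}
\begin{itemize}
\item[(i)] $\E\{\hat T_K(u)-T_{Kb}(u)\}^2\le C/N$ for all $u\in\cU$ and $Kb\in[t_0,t_1]$.
\item[(ii)] Let $K=K_N$ be nonrandom with $Kb\to\delta$. Let $u_N,u\in\cU$, with $u_N\to u$ locally uniformly outside one point. Then
\[
\hat T_K(u_N)-T_{Kb}(u_N)=\mathbb P_N\Psi_u-\E u(X)+o_p(N^{-1/2}).
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: Poisson sampling.} Both claims concern the respondents only. Replace their binomial number $n$ by a Poisson number with mean $N\eta$. The likelihood ratio of the original law to the new one is
\[
\frac{\Pr\{\mathrm{Poi}(N-N\eta)=N-n\}}{\Pr\{\mathrm{Poi}(N)=N\}},
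\]
which is bounded in $n$ and $N$ by Stirling's formula. It therefore suffices to prove the lemma under Poisson sampling, where different bins are independent.

\emph{Step 2: one bin.} Put
\[
t=Kb,\quad x_i=ib,\quad\gamma_i=b^{-1}\int_{B_i}f_1,\quad\lambda_i=Nb\gamma_i,\quad r_i=\int_{B_i}f_2\Big/\int_{B_i}f_1 .
\]
The counts $n_{1i}$ and $n_{2i}$ are independent Poisson variables with means $\lambda_i$ and $r_i\lambda_i$. The variable $Z=\lambda_i/(n_{1i}+1)$ satisfies $\E Z=1-e^{-\lambda_i}$, $\E Z^2\le\min(2,\lambda_i)$ and $\E Z^4\le24$. With $\zeta=(\lambda_i-n_{1i}-1)/\lambda_i$, we have $Z-1=Z\zeta=\zeta+Z\zeta^2$, and $\E\zeta^8\le C\lambda_i^{-4}$ when $\lambda_i\ge1$. Since $\hat r_i=Zn_{2i}/\lambda_i$, it follows that
\begin{gather}
\bar r_i:=\E\hat r_i=r_i(1-e^{-\lambda_i}),\qquad \E\hat r_i^2\le2r_i^2+r_i,\qquad \E(\hat r_i-r_i)^2\le C/\lambda_i,\label{poi1}\\
\E\{\hat r_i-\bar r_i-(n_{2i}-r_in_{1i})/\lambda_i\}^2\le C/\lambda_i^2\qquad\text{when }\lambda_i\ge1.\label{poi2}
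\end{gather}
For $x\in B_i$ we have $r_i\le\sup_{|s|\le1}r(x+s)$, a bounded function that vanishes at $-\infty$. In each term of $\hat W_i=\sum_k\prod_{l<k}\hat r_{i-lK}$ the factors are independent. So Lemma~\ref{chain}(i) and \eqref{poi1} give
\[
\E\hat W_i^2\le\cE(x_i),\qquad \bar W_i:=\E\hat W_i=\sum_k\prod_{l<k}\bar r_{i-lK}.
\]

\emph{Step 3: a perturbation identity.} Let $\hat u_i=\mathbb P_N\{I_2I(X\in B_i)u(X)\}$, with mean $\bar u_i=\int_{B_i}uf_2$. Then $\hat T_K(u)=\mathbb P_N(I_1u)+\sum_i\hat u_i\hat W_{i-K}$. Define
\[
\Lambda_i=\sum_{k\ge1}\bar u_{i+kK}\prod_{l=1}^{k-1}\bar r_{i+lK}.
\]
Lemma~\ref{chain}(ii), the bound $f\le\cE f_1$ and Jensen's inequality give
\begin{equation}\label{Lam}
|\Lambda_i|\le b\,\cE(x_i)\gamma_i^{9/10}.
\end{equation}
Let $(\rho_i,w_i)$ be either $(\hat r_i,\hat W_i)$ or $(r(x_i),W_t(x_i))$. In both cases
\[
w_i-\bar W_i=(\rho_i-\bar r_i)w_{i-K}+\bar r_i(w_{i-K}-\bar W_{i-K}).
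\]
Iterating and changing the order of summation yields
\begin{equation}\label{ident}
\sum_i\bar u_i(w_{i-K}-\bar W_{i-K})=\sum_i\Lambda_i(\rho_i-\bar r_i)w_{i-K}.
\end{equation}
The remainder of the iteration vanishes by Lemma~\ref{chain}(i). The double series converges absolutely, in $L^1$ in the random case, by Lemma~\ref{chain}(ii) and \eqref{tail}.

\emph{Step 4: bias.} By \eqref{ident},
\[
T_t(u)-\E\hat T_K(u)=\sum_i\int_{B_i}uf_2\{W_t(x-t)-W_t(x_i-t)\}\,dx
+\sum_i\Lambda_i\{r(x_i)-\bar r_i\}W_t(x_i-t).
\]
For any function $g$, integration by parts bounds $|\int_{B_i}(x-x_i)g(x)\,dx|$ by $b^2/8$ times the total variation of $g$ on $B_i$. Taking $g=uf_2$ and expanding $W_t$ to second order shows that the first sum is $O(b^2)$. Taking $g=f_1$ and expanding $r$ gives $|r_i-r(x_i)|\le b^2\cE(x_i)$. Also $|r_i-\bar r_i|\le C\lambda_i^{-4/5}$. By \eqref{Lam} and \eqref{tail}, the second sum is at most
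\[
\sum_ib\,\cE(x_i)\{b^2\gamma_i^{9/10}+(Nb)^{-4/5}\gamma_i^{1/10}\}=O(N^{-8/15})
\]
in absolute value. The bias is thus $o(N^{-1/2})$, uniformly in $u$ and $K$.

\emph{Step 5: variance.} Let $\varepsilon_i=\hat u_i-\bar u_i+\Lambda_i(\hat r_i-\bar r_i)$. By \eqref{ident} again,
\begin{equation}\label{mart}
\hat T_K(u)-\E\hat T_K(u)=\Big\{\mathbb P_N(I_1u)-\int uf_1\Big\}+\sum_i\varepsilon_i\hat W_{i-K}.
\end{equation}
The variable $\varepsilon_i$ is centered and depends only on bin $i$, while $\hat W_{i-K}$ depends only on bins to its left. The terms of the last sum are therefore orthogonal. From \eqref{poi1}, \eqref{Lam} and \eqref{tail},
\begin{equation}\label{dom}
(N/b)\,\E\varepsilon_i^2\,\E\hat W_{i-K}^2\le\cE(x_i)\gamma_i^{4/5}\le C\omega(x_i)^{-2}.
\end{equation}
The term in braces in \eqref{mart} has variance $N^{-1}\int u^2f_1$. Summing \eqref{dom} and using Step 4 proves (i).

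\emph{Step 6: linearization.} Apply \eqref{mart} to $u_N$. In the term in braces, replacing $u_N$ by $u$ causes an error with variance $N^{-1}\int(u_N-u)^2f_1=o(1/N)$. Let $\varepsilon_i^*$ be the centered contribution of bin $i$ to $\mathbb P_N(\Psi_u-I_1u)$, and note that
\[
\Psi_u-I_1u=\{I_2u+\phi_u(I_2-rI_1)\}W(X-\delta).
\]
The differences $\varepsilon_i\hat W_{i-K}-\varepsilon_i^*$ are again orthogonal. It remains to show that
\[
\sum_ib\,e_i\to0,\qquad e_i=(N/b)\E(\varepsilon_i\hat W_{i-K}-\varepsilon_i^*)^2 .
\]
By \eqref{dom} and $|\phi_u|\le\cE f^{-1/10}$, we have $e_i\le C\omega(x_i)^{-2}$. By dominated convergence, it suffices to prove that $e_i\to0$ for almost every fixed $x$, where $i$ indexes the bin containing $x$.

Exclude the countably many $x$ for which some $x+k\delta$, $k\ge0$, is a discontinuity of $u$ or the exceptional point in (ii). For any other $x$ we have $\gamma_i\to f_1(x)>0$ and $\lambda_i\to\infty$, and $u$ and $\phi_u$ are continuous at $x$. Moreover,
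\[
\hat W_{i-K}\to W(x-\delta)\ \text{in }L^2,\qquad \Lambda_i/(b\gamma_i)\to\phi_u(x).
\]
Indeed, both series converge term by term by \eqref{poi1}, and their terms have the geometric bounds found in the proof of Lemma~\ref{chain}.

We may thus replace $\hat W_{i-K}$ by $W(x-\delta)$. By \eqref{poi2}, we may also replace $\hat r_i-\bar r_i$ by $(n_{2i}-r_in_{1i})/\lambda_i$. Each replacement has mean squared error $o(b/N)$. What is left of $\varepsilon_i\hat W_{i-K}-\varepsilon_i^*$ is $N^{-1}$ times a centered Poisson sum over $B_i$ of a function that tends to zero uniformly on $B_i$. Its variance is $o(b/N)$. Hence $e_i\to0$, and Step 4 completes the proof of (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{Thm_clt}}

\emph{Step 1: the shift.} Theorem~\ref{Thm_id}, continuity of $T_t(1)$, \eqref{taylor} and $d(1)>0$ show that $T_t(1)-1$ has the sign of $\delta-t$ and absolute value at least $|t-\delta|/C$ on $[t_0,t_1]$. By Lemma~\ref{linear}(i), the probability that $\hat T_K(1)-1$ fails to have this sign for some $K$ with $|Kb-\delta|\ge b$ is at most
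\[
\sum_{K:\,|Kb-\delta|\ge b}\frac{C}{N(Kb-\delta)^2}=O\Big(\frac1{Nb^2}\Big)\to0 .
\]
So, with probability tending to one, $\hat K$ exists and both $\hat K$ and $\hat K+1$ lie in the nonrandom set $\mathcal K=\{K:|Kb-\delta|<2b\}$. This set has at most four elements, so Lemma~\ref{linear}(ii) holds for all of them simultaneously.

Write $\hat F=(1-\hat w)\hat F_{\hat K}+\hat w\hat F_{\hat K+1}$ and $\hat\delta=(\hat K+\hat w)b$. For $u_N$ and $u$ as in Lemma~\ref{linear}(ii), that lemma and \eqref{taylor} give
\[
\int u_N\,d(\hat F-F)=\mathbb P_N\Psi_u-\E u(X)-d(u_N)(\hat\delta-\delta)+o_p(N^{-1/2}).
\]
For $u_N=1$ the left side is zero. Hence $\hat\delta-\delta=(\mathbb P_N\Psi_1-1)/d(1)+o_p(N^{-1/2})$. Since $d(u_N)\to d(u)$ by dominated convergence, we conclude that
\begin{equation}\label{AL}
\int u_N\,d(\hat F-F)=\mathbb P_N\cI_u+o_p(N^{-1/2}),\qquad
\cI_u=\Psi_v-\E v(X),\quad v=u-\frac{d(u)}{d(1)}.
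\end{equation}

\emph{Step 2: the three classes.} We show that $\hat\theta-\theta=\mathbb P_N\cI_\xi+o_p(N^{-1/2})$. Asymptotic normality then follows, because $\Var(\cI_\xi)=\sigma^2$ by \eqref{Psi}. For (M2), use \eqref{AL} and the delta method.

For (M1), take $u=I(x\le\log\theta)$ and $u_N=I(x\le\log\theta+zN^{-1/2})$. For each fixed $z$,
\[
N^{1/2}\{\hat F(\theta e^{z/\sqrt N})-\tau\}=zf(\log\theta)+N^{1/2}\mathbb P_N\cI_u+o_p(1).
\]
The left side is monotone in $z$, so the expansion is uniform on bounded intervals. Inverting it gives the claim, as in Ghosh (1971).

For (M3), let $g(y)=\E\max(y,Y)$, so that $g'=F$. Integration by parts gives
\[
\psi(\hat F)-\psi(F)=2\int g\,d(\hat F-F)-\int_0^\infty\{\hat F(y)-F(y)\}^2\,dy .
\]
Let $u_y(x)=I(e^x>y)$. Then $(1+y)u_y\in\cU$ for every $y>0$. On the event of Step 1, \eqref{taylor} yields
\[
|\hat F(y)-F(y)|\le\sum_{K\in\mathcal K}|\hat T_K(u_y)-T_{Kb}(u_y)|+\frac{C(|\hat\delta-\delta|+b^2)}{1+y}.
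\]
By Lemma~\ref{linear}(i), each summand has second moment at most $C/\{N(1+y)^2\}$. The quadratic term is therefore $O_p(1/N)$. Now apply \eqref{AL} to $g$ and to the mean, and use the delta method.

\emph{Step 3: efficiency.} The efficiency bound is the variance of the projection of any gradient on the closed span of the scores (Bickel et al., 1993). We show that $\cI_\xi$ is a gradient and that this span contains every centered square-integrable function of the observed data.

Consider the paths $f(1+\epsilon s)$, $W+\epsilon w$ and $\delta+\epsilon$, and their combinations, where $s$ and $w$ are smooth and compactly supported and $\E s(X)=0$. Since $W>1$ and $W'>0$, these paths stay in the model for small $\epsilon$. They are differentiable in quadratic mean, because their conditional Fisher information given $X$ is bounded and continuous in $\epsilon$. For the shift this uses the boundedness of $G'^2/\{G(1-G)\}$, which follows from C1 and the inequality $G'^2\le2(1-G)\sup|G''|$.

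By the first form in \eqref{Psi}, every square-integrable function of the observed data can be written as $c+\Psi(v,\phi)$ for a constant $c$ and functions $v$ and $\phi$. By the second form, its covariances with the three scores are
\begin{gather}
\E(vs),\qquad
\int w(x)\big[(\phi f_1)(x)-\{(v+\phi)f_2\}(x+\delta)\big]\,dx,\nonumber\\
\int\{(v+\phi)f_2\}(x)\,W'(x-\delta)\,dx.\label{cov}
\end{gather}
For $\cI_\xi$, the first equals $\E(\xi s)$. The second vanishes by \eqref{phi}, and the third is $d(v)=0$. So $\cI_\xi$ is a gradient.

Now suppose that $c+\Psi(v,\phi)$ has mean zero and that all the covariances in \eqref{cov} vanish. The first makes $v$ constant, so $v=-c$. The second shows that $\chi=\phi-\phi_v$ satisfies $(\chi f_1)(x)=(\chi f_2)(x+\delta)$ almost everywhere. Since $\pi_2(x+\delta)=\pi_1(x)$,
\[
|\chi f|(x)=\{1-\pi_1(x+\delta)\}\,|\chi f|(x+\delta)\le|\chi f|(x+\delta).
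\]
On the other hand, square integrability gives $\E\{\chi^2(1-\pi_1)/\pi_1\}<\infty$, and hence $\int_0^\infty|\chi|f<\infty$. These two facts force $\chi=0$. The third covariance is then $-c\,d(1)$, so $c=0$ and the function vanishes. The scores therefore have dense span, and the bound is $\Var(\cI_\xi)=\sigma^2$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alho, J. M. (1990). Adjusting for nonresponse bias using logistic regression. \emph{Biometrika} 77, 617--624.

Behaghel, L., Cr\'epon, B., Gurgand, M. and Le Barbanchon, T. (2015). Please call again: correcting nonresponse bias in treatment effect models. \emph{Review of Economics and Statistics} 97, 1070--1080.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

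Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics} 24, 265--272.

Chapman, D. G. (1951). Some properties of the hypergeometric distribution with applications to zoological sample censuses. \emph{University of California Publications in Statistics} 1, 131--160.

Chen, B., Li, P. and Qin, J. (2018). Generalization of Heckman selection model to nonignorable nonresponse using call-back information. \emph{Statistica Sinica} 28.

Cumani, A. (1982). On the canonical representation of homogeneous Markov processes modelling failure-time distributions. \emph{Microelectronics Reliability} 22, 583--602.

D'Haultf{\oe}uille, X. and F\'evrier, P. (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83, 1199--1210.

Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. \emph{Annals of Mathematical Statistics} 42, 1957--1961.

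Groves, R. M. and Heeringa, S. G. (2006). Responsive design for household surveys: tools for actively controlling survey errors and costs. \emph{Journal of the Royal Statistical Society A} 169, 439--457.

Guan, Z., Leung, D. H. Y. and Qin, J. (2018). Semiparametric maximum likelihood inference for nonignorable nonresponse with callbacks. \emph{Scandinavian Journal of Statistics} 45, 962--984.

Harris, C., Eckhardt, J. T. and Goldfarb, B. (2026). Correcting nonresponse bias using panel data on data requests and responses. arXiv:2404.17693.

Kim, J. K. and Im, J. (2014). Propensity score adjustment with several follow-ups. \emph{Biometrika} 101, 439--448.

Miao, W., Li, X. and Sun, B. (2021). A stableness of resistance model for nonresponse adjustment with callback data. arXiv:2112.02822.

Qin, J. and Follmann, D. A. (2014). Semiparametric maximum likelihood inference by using failed contact attempts to adjust for nonignorable nonresponse. \emph{Biometrika} 101, 985--991.

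Seber, G. A. F. and Le Cren, E. D. (1967). Estimating population parameters from catches large relative to the population. \emph{Journal of Animal Ecology} 36, 631--643.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \emph{Econometrica} 83, 1185--1197.

Wagner, J. (2013). Adaptive contact strategies in telephone and face-to-face surveys. \emph{Survey Research Methods} 7, 45--55.

Wang, X., Wang, C., Yu, T. and Li, P. (2026a). Semiparametric inference for inequality measures under nonignorable nonresponse using callback data. arXiv:2601.10501.

Wang, X., Yu, T., Wang, C. and Li, P. (2026b). A semiparametric two-sample homogeneity test with nonignorable nonresponse using callback data. arXiv:2604.21735.

\endgroup
\end{document}
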